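# OPTIMAL RATES OF INFORMATION COLLECTION FOR GAUSSIAN LINEAR OBJECTIVES OVER COMPACT FEASIBLE REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear objective is to be maximized over a known compact set. Its coefficients have a nondegenerate Gaussian prior, and we may take $N$ measurements of individual coefficients, with Gaussian noise of known variance. Ryzhov and Powell proved that, on a full-dimensional polytope, the expected opportunity cost of the knowledge gradient (KG) policy tends to zero. We show that on every compact set the least cost achievable by an adaptive policy is $(K^*+o(1))/N$, where $K^*$ is an explicit integral against the Hessian measure of the optimal value function. KG attains this constant once its look-ahead step at time $n$ is multiplied by $\sqrt{n+1}$. The rescaled policy also satisfies an $O(1/N)$ bound, valid for every $N$, that depends on the feasible region only through its Gaussian width. For the unscaled policy we prove a bound of order $1/\log N$. This order is attained on a three-dimensional cylinder and in the worst case over three-dimensional polytopes of bounded width.

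**Key words.** optimal learning, knowledge gradient, opportunity cost, Hessian measure, sequential design

**AMS subject classifications.** 90C15, 62L05, 90C05, 90C31

## 1. Introduction

We study the optimization problem

$$
V(c)=\max_{x\in\mathcal A}\ c^\top x+g(x), \tag{1.1}
$$

where $\mathcal A\subset\mathbb R^M$ is nonempty and compact, $g:\mathcal A\to\mathbb R$ is known and upper semicontinuous, and $c$ is unknown. We hold a nondegenerate, possibly correlated, Gaussian prior on $c$. We make $N$ noisy measurements, each of one coefficient chosen in light of the earlier results, and then commit to a point of $\mathcal A$. The expected loss relative to knowing $c$ is the *expected opportunity cost*. Problems of the form (1.1) include the following:

1. *Linear programs (LPs).* Here $\mathcal A$ is a polytope of any dimension, so flow conservation constraints are allowed. Variables with known costs can be absorbed into $g$.
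2. *Conic and quadratic programs.* Risk constraints give $\mathcal A$ a curved boundary, and $V$ may then have both kinks and curvature.
3. *Mixed-integer programs.* We do not assume that $\mathcal A$ is convex.

Ryzhov and Powell [14] posed this learning problem for LPs and derived a knowledge gradient (KG) policy for it, building on [5, 6, 7]. Their main theorem [14, Theorem 4.1, with Proposition 4.5 and Theorem 4.6] states that the expected opportunity cost of KG tends to zero when $\mathcal A$ is a polytope of dimension $M$. Consistency theorems for broader models appear in [1, 4]. These results give no rate, and so they do not distinguish KG from measuring the coefficients in rotation.

More is known about selection from finitely many alternatives. For independent beliefs, the allocation of KG is analyzed in [10, 13], and [18] modifies KG to improve its rate on a fixed instance. The finite-time guarantee in [16] assumes a submodular value of information. Recent work [15] proves Bayesian bounds of order $N^{-1/2}$ or slower for a different look-ahead rule under Gaussian process priors. In best-arm identification, [9] shows that the optimal Bayesian cost has order $1/N$, and [8] studies the sharp constant. Optimal Gaussian sampling for a single linear functional is treated in [11]. For LPs, [19] studies sample complexity at fixed confidence. The paper [17] relates local minimax risk in linear optimization to geometry when the whole coefficient vector is observed, so that there is no allocation to choose. To our knowledge, neither the optimal constant nor a policy that attains it was known for general feasible regions.

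Our contributions are as follows. (1) In section 3 we multiply the KG look-ahead step at time $n$ by $(n+1)^\gamma$. For an LP, the resulting policy uses the same breakpoints as the algorithm of [14]. (2) We prove in section 4 that, for every compact $\mathcal A$, the optimal expected opportunity cost is $(K^*+o(1))/N$, with $K^*$ given by (4.1), and that $\gamma=1/2$ attains it. This policy also obeys an explicit $O(1/N)$ bound at every budget. (3) For $0\le\gamma<1/2$ we prove the bound $O(N^{-2\gamma}/\log N)$. The case $\gamma=0$ adds a rate to the theorem of [14] and removes its assumptions of polyhedrality and full dimension. (4) We show in section 5 that the order in (3) is sharp in the worst case, even among polytopes. Thus no exponent below $1/2$ could replace $1/2$ in (2).

## 2. Mathematical model

We use the learning model of [14]. The true coefficient vector is $\theta\sim\mathcal N(c^0,\Sigma^0)$, with density $p$. The smallest and largest eigenvalues of $\Sigma^0$ are $\sigma^2>0$ and $\bar\sigma^2$. At time $n=0,1,\dots$ we choose an index $j^n$ and observe $\theta_{j^n}$ plus independent $\mathcal N(0,\lambda_{j^n})$ noise, where the $\lambda_j>0$ are known.

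Let $\mathcal F^n$ be the information after $n$ measurements, let $\mathbb E^n=\mathbb E(\cdot\mid\mathcal F^n)$, and let $N_j^n$ count the measurements of coefficient $j$ among these $n$. The posterior is $\mathcal N(c^n,\Sigma^n)$, with

$$
(\Sigma^n)^{-1}=(\Sigma^0)^{-1}+\operatorname{diag}(N_j^n/\lambda_j). \tag{2.1}
$$

The same holds at bounded stopping times.

Let $x^*(c)$ be a measurable choice of maximizer in (1.1). Because the objective is affine in $\theta$, the best final decision is $x^*(c^N)$. The expected opportunity cost of a policy $\pi$ is therefore

$$
r_N^\pi=\mathbb EV(\theta)-\mathbb E^\pi V(c^N). \tag{2.2}
$$

Infima over $\pi$ include randomized policies and policies that depend on $N$. Since $V$ is convex, Jensen's inequality shows that $\mathbb EV(\mathbb E(\theta\mid\mathcal G))$ increases with the $\sigma$-algebra $\mathcal G$. Thus extra information never raises the cost.

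Throughout, $Z$ is a standard normal vector in $\mathbb R^M$ and $Z_1$ is a standard normal scalar with distribution function $\Phi$ and density $\phi$. We write $\phi_S$ for the $\mathcal N(0,S)$ density. The Gaussian width of the feasible region is

$$
w=\mathbb E\max_{x\in\mathcal A}Z^\top x .
$$

The function $\psi_c(y)=V(c+y)-V(c)-x^*(c)^\top y$ is convex, nonnegative, and zero at the origin. For $S\succeq0$, define

$$
D(c,S)=\mathbb EV(c+S^{1/2}Z)-V(c)=\mathbb E\psi_c(S^{1/2}Z), \tag{2.3}
$$

where the expectations are over $Z$ only. Then $r_N^\pi=\mathbb E^\pi D(c^N,\Sigma^N)$. For a scalar $s$, we abbreviate $D(c,sI)$ to $D(c,s)$ and $\phi_{sI}$ to $\phi_s$. The following elementary facts are proved in the appendix.

**Lemma 2.1.** *Let $a\in[0,1]$, and let $S,S',S_i$ be positive semidefinite.*

(a) *$D(c,S)$ is nondecreasing in $S$. Moreover, $D(c,a^2S)\le aD(c,S)$ and $D(c,s)\le w\sqrt s$.*

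(b) *$D(c,S_1+\dots+S_k)\le\max_iD(c,k^2S_i)$.*

(c) *$D(c,S+a^2S')\le D(c,S)+aD(c,S+S')$.*

(d) *If $W$ is standard normal in $\mathbb R^k$, $A$ is an $M\times k$ matrix, and $z\ge0$, then*
$$\mathbb E[\psi_c(AW);\,|W|>z]\le2^ke^{-3z^2/8}D(c,4AA^\top).$$

(e) *For $\ell,L,\varepsilon>0$ there is a constant $K$, independent of $c$ and $s$, such that*
$$D(c,Ls)\le KD(c,\ell s)+\varepsilon D(c,4Ls).$$

Part (c) implies that, if $s,s'\le L/N$ and $|s-s'|\le\varepsilon^2/N$ with $\varepsilon\le1$, then

$$
|D(c,s)-D(c,s')|\le\varepsilon D(c,(L+1)/N). \tag{2.4}
$$

The distribution of a posterior mean depends on the policy. The next result lets us replace that mean by $\theta$, whose distribution does not.

**Proposition 2.2.** *Suppose that $\theta$ is $\mathcal N(c,S)$ given $\mathcal G$, and that $s\ge0$ is $\mathcal G$-measurable. Then*

$$
D(c,s)\le D(c,S+sI)=D(c,S)+\mathbb E[D(\theta,s)\mid\mathcal G]. \tag{2.5}
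$$

*If in addition $S\preceq sI$, then*

$$
D(c,s)\le\mathbb E[D(\theta,4s)\mid\mathcal G]. \tag{2.6}
$$

*Proof.* The inequality in (2.5) is monotonicity. The identity holds because $\theta+\sqrt sZ$ is conditionally $\mathcal N(c,S+sI)$. If $S\preceq sI$, then Lemma 2.1(a) and (2.5) give $2D(c,s)\le D(c,4s)\le D(c,s)+\mathbb E[D(\theta,4s)\mid\mathcal G]$. $\square$

## 3. The rescaled knowledge gradient algorithm

### 3.1. Derivation

If coefficient $j$ is measured at time $n$, then $c^{n+1}$ is conditionally distributed as $c^n+Z_1\Delta_j^n$ [6], where

$$
\Delta_j^n=\frac{\Sigma^ne_j}{\sqrt{\lambda_j+\Sigma^n_{jj}}}
$$

and $e_j$ is the $j$th unit vector. For a coefficient that receives a fixed share of the measurements, this step has length of order $1/n$, while the posterior standard deviation has order $n^{-1/2}$. KG can therefore overlook a kink of $V$ that lies well within our uncertainty. This motivates a longer step.

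For $\gamma\in[0,1/2]$, let $\rho_n=(n+1)^\gamma$ and define

$$
\nu_j^n=\mathbb E^nV(c^n+\rho_nZ_1\Delta_j^n)-V(c^n)=D\big(c^n,\rho_n^2\Delta_j^n(\Delta_j^n)^\top\big),
\qquad \bar\nu^n=\max_j\nu_j^n. \tag{3.1}
$$

The policy $\mathrm{KG}(\gamma)$ with tolerance $\zeta\ge0$ makes an $\mathcal F^n$-measurable choice $j^n$, not depending on $N$, such that

$$
\nu^n_{j^n}\ge\bar\nu^n-\zeta/(n+1)^2. \tag{3.2}
$$

The policy of [14] is $\mathrm{KG}(0)$ with $\zeta=0$.

The idea that KG should look beyond one small step comes from the KG(\*) policy of Frazier and Powell [3], which values a batch of repeated measurements. The factor in (3.1) is not the value of a batch. The same multiplier is applied to every coefficient, and the step may exceed the posterior standard deviation.

### 3.2. Computation

For an LP, $z\mapsto V(c^n+z\Delta_j^n)$ is piecewise linear. If its slope increases by $\beta_i$ at the breakpoint $z_i$, then

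$$
\nu_j^n=\rho_n\sum_i\beta_i\,f(-|z_i|/\rho_n),\qquad f(z)=z\Phi(z)+\phi(z).
$$

The $z_i$ and $\beta_i$ are found by the procedure in [14, section 3.2], so rescaling requires no further LP solves.

For general $\mathcal A$, or when breakpoints are too numerous, we can use the tolerance. Round $Z_1$ to a grid of mesh $(n+1)^{-5/2}$ on the interval $|z|\le3\sqrt{\log(n+2)}$. The mean rounding error is $O((n+1)^{-5/2})$. The function $V$ is Lipschitz with constant $\max_{x\in\mathcal A}|x|$, and $|\rho_n\Delta_j^n|\le\bar\sigma\sqrt{n+1}$. Hence $O((n+1)^3)$ evaluations of $V$ per coefficient achieve (3.2), with $\zeta$ an absolute constant times $\bar\sigma\max_{x\in\mathcal A}|x|$.

## 4. Asymptotic optimality

Section 4.1 defines $K^*$ and collects some estimates. Section 4.2 states and proves the main result. The proof shows that, near the points responsible for the opportunity cost, the Hessian of $V$ has an almost constant shape, however irregular its size. This shape determines the best allocation, and $\mathrm{KG}(1/2)$ follows that allocation.

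### 4.1. Preliminaries

The distributional Hessian of a finite convex function on $\mathbb R^M$ is a Radon measure with positive semidefinite values [2, section 6.3]. Let $\mu$ be the trace of the Hessian of $V$. By the Radon–Nikodym theorem,

$$
\nabla^2V=H(y)\,\mu(dy),\qquad H(y)\in\mathcal H=\{G\succeq0:\operatorname{tr}G=1\}.
$$

Since $V$ is Lipschitz, unit balls have uniformly bounded $\mu$-measure, so Gaussian densities are $\mu$-integrable. For $G\in\mathcal H$, put

$$
\kappa(G)=\Big(\sum_j\sqrt{\lambda_jG_{jj}}\Big)^2,\qquad
\alpha_j(G)=\sqrt{\lambda_jG_{jj}/\kappa(G)}.
$$

These functions are continuous, $\kappa\ge\min_j\lambda_j$, and $\sum_j\alpha_j=1$. The vector $\alpha(G)$ is the Neyman allocation [12] for the weights $G_{jj}$. Define

$$
K^*=\frac12\int\kappa(H(y))\,p(y)\,\mu(dy). \tag{4.1}
$$

This constant is finite. It is positive unless $V$ is affine, which happens only when $\mathcal A$ is a single point.

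Write $\langle G,S\rangle=\operatorname{tr}(GS)$, and let $\|\cdot\|$ be the trace norm. The heat equation for Gaussian densities gives, for symmetric $S'$ and $S+tS'\succ0$,

$$
\frac{d}{dt}D(c,S+tS')=\frac12\int\langle H(y),S'\rangle\,\phi_{S+tS'}(y-c)\,\mu(dy). \tag{4.2}
$$

Let $h_s(c)=\int\phi_s(y-c)\,\mu(dy)$. Gaussian integration by parts gives

$$
h_s(c)=s^{-1/2}\,\mathbb E[Z^\top x^*(c+\sqrt sZ)]\le w/\sqrt s.
$$

Since $\Sigma^0\succeq\sigma^2I$, the number $\mathbb Eh_s(\theta)$ is an average of values of $h_{\sigma^2}$. With $\omega=w/\sigma$, we obtain

$$
D(c,s)=\frac12\int_0^sh_u(c)\,du,\qquad \mathbb Eh_s(\theta)\le\omega,\qquad \mathbb ED(\theta,s)\le\frac{\omega s}2. \tag{4.3}
$$

Set $B=\bar\sigma+(\bar\sigma/\sigma)\max_j\sqrt{\lambda_j}$. We omit time superscripts when the time is clear.

**Lemma 4.1.** *At every time, under every policy,*

$$
\frac{N_j}{\lambda_j}\Sigma e_j=e_j-\Sigma(\Sigma^0)^{-1}e_j. \tag{4.4}
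$$

*Moreover, $|\Delta_j|\le B/(N_j+1)$, $\ N_j\Sigma_{jj}\le\lambda_j$, and $\Sigma\Sigma\preceq B^2\sum_j\Delta_j\Delta_j^\top$.*

*Proof.* Equation (4.4) follows from (2.1). Since $0\preceq\Sigma\preceq\Sigma^0$, the matrix $I-\Sigma(\Sigma^0)^{-1}$ is conjugate, by $(\Sigma^0)^{1/2}$, to a contraction. Its operator norm is thus at most $\bar\sigma/\sigma$, whence $N_j|\Delta_j|\le\sqrt{\lambda_j}\,\bar\sigma/\sigma$. Also $|\Sigma e_j|^2\le\bar\sigma^2\Sigma_{jj}$, so $|\Delta_j|\le\bar\sigma$. Adding these gives the first inequality.

For the second, evaluate $\Sigma^{-1}\succeq(N_j/\lambda_j)e_je_j^\top$ at the vector $\Sigma e_j$. For the third, note that $\Sigma\Sigma=\sum_j(\lambda_j+\Sigma_{jj})\Delta_j\Delta_j^\top$. $\square$

Fix a budget $N$ and $\delta\in(0,1/(2M)]$, and consider $\mathrm{KG}(\gamma)$. Call a time $n<N$ *regular* if

$$N^n_{j^n}+1\ge\delta N.$$

A regular time satisfies $n+1\ge\delta N$. Each coefficient accounts for fewer than $\delta N$ irregular times. Hence there is a regular time in $[n_\delta,N-1]$, where $n_\delta=\lfloor(1-M\delta)N\rfloor$. Let $\tau$ be the first one. It is a stopping time with $\tau+1\ge N/2$, and the cost $r_N$ of the policy satisfies

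$$
r_N\le\mathbb EV(\theta)-\mathbb EV(c^\tau)=\mathbb ED(c^\tau,\Sigma^\tau). \tag{4.5}
$$

At a regular time the chosen step is short, which bounds all of the KG factors. By Lemma 4.1 and (3.2),

$$
\bar\nu^n\le D\Big(c^n,\frac{\rho_n^2B^2}{\delta^2N^2}\Big)+\frac{\zeta}{(n+1)^2}\qquad\text{if $n$ is regular.} \tag{4.6}
$$

### 4.2. Main result

Both theorems below hold for every nonempty compact $\mathcal A$, every upper semicontinuous $g$, every Gaussian prior with $\Sigma^0\succ0$, and all $\lambda_j>0$.

**Theorem 4.2.** *Let $r_N$ be the expected opportunity cost of $\mathrm{KG}(1/2)$ with any fixed tolerance $\zeta\ge0$. For every $N\ge1$,*

$$
r_N\le\frac{16M^2B^2w}{\sigma N}+\frac{8\zeta}{N^2}. \tag{4.7}
$$

*Furthermore,*

$$
\lim_{N\to\infty}Nr_N=\lim_{N\to\infty}N\inf_\pi r_N^\pi=K^*. \tag{4.8}
$$

**Theorem 4.3.** *Let $0\le\gamma<1/2$ and $\zeta=0$. There is a constant $C$, depending only on $M$, $\Sigma^0$, $\lambda$, and $\gamma$, such that the expected opportunity cost of $\mathrm{KG}(\gamma)$ satisfies*

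$$
r_N\le\frac{Cw}{N^{2\gamma}\log N}\qquad\text{for all }N\ge2.
$$

*In particular, the original KG policy has $r_N\le Cw/\log N$.*

We prove the finite-budget bounds first, and then the two halves of (4.8).

**Finite budgets.**

*Proof of* (4.7). Let $\gamma=1/2$. Lemmas 2.1(b) and 4.1 show that, at any time $n$,

$$
D(c,s\Sigma\Sigma)\le\bar\nu^n\qquad\text{whenever }M^2B^2s\le n+1. \tag{4.9}
$$

For $t,u>0$ we have $t\Sigma\preceq\frac u2I+\frac{t^2}{2u}\Sigma\Sigma$. Take $u=2t^2M^2B^2/(n+1)$ and apply Lemma 2.1(b) and (4.9) to get

$$
D(c^n,t\Sigma^n)\le\max\Big\{D\Big(c^n,\frac{4t^2M^2B^2}{n+1}\Big),\ \bar\nu^n\Big\}. \tag{4.10}
$$

Now let $\delta=1/(2M)$, $R=D(c^\tau,\Sigma^\tau)$, and $s=8M^2B^2/N$. By (4.10), (4.6), Lemma 2.1(a), and (2.5),

$$
R-\frac{4\zeta}{N^2}\le D(c^\tau,s)\le\frac12D(c^\tau,4s)\le\frac R2+\frac12\mathbb E^\tau D(\theta,4s).
$$

Hence $\mathbb ER\le2\omega s+8\zeta/N^2$ by (4.3), and (4.5) finishes the proof. $\square$

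*Proof of Theorem* 4.3. Since $r_N\le\bar\sigma w$, we may assume that $N$ is large in terms of $M$, $B$, and $\gamma$. Take $\delta=1/(2M)$, work at time $\tau$, and let $R=D(c,\Sigma)$. With $a=2MBN^{\gamma-1/2}<1/8$, inequality (4.6) and Lemma 2.1(a) give $\bar\nu\le aD(c,1/N)$.

Define $z>0$ by $\Phi(-z)=4a$, so that $z^2\sim(1-2\gamma)\log N$. Put $b=z(N/2)^\gamma\le z\rho_\tau$. The function $\psi_c$ is nonnegative and nondecreasing along rays from the origin, so

$$
\psi_c(\pm b\Delta_j)\le\frac{\nu_j}{\Phi(-z)}\le\frac14D(c,1/N).
$$

The last bound extends to the convex hull of the points $\pm b\Delta_j$. That hull contains $\Sigma y$ whenever $|y|\le b/(B\sqrt M)$.

Let $\Sigma=\sum_is_iv_iv_i^\top$ be a spectral decomposition, and let $\beta=b^2/(B^2M^3)$. By Lemma 2.1(b), $R\le\max_iD(c,M^2s_iv_iv_i^\top)$. The point $M\sqrt{s_i}Z_1v_i$ lies in the hull if $Z_1^2\le\beta s_i$. Lemma 2.1(d), followed by Lemma 2.1(a), therefore yields

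$$
R\le\frac14D(c,1/N)+\frac14\max_ie^{-3\beta s_i/8}D(c,256M^2s_i).
$$

Each $s_i$ lies in an interval $[(k-1)/\beta,k/\beta]$ with $k\ge1$ an integer. Applying (2.5) to both terms gives

$$
R\le\frac R2+\frac14\mathbb E^\tau D(\theta,1/N)+\frac14\sum_{k\ge1}e^{-3(k-1)/8}\,\mathbb E^\tau D(\theta,256M^2k/\beta).
$$

By (4.3), $\mathbb ER$ is at most an absolute constant times $\omega(1/N+M^2/\beta)$. Since $\beta$ has order $N^{2\gamma}\log N$, the result follows from (4.5). $\square$

**Local structure.** The problem data are now fixed, and limits are taken as $N\to\infty$. The matrix field $H$ is merely measurable, so we replace it by a slowly varying one. The proof of the next lemma is in the appendix.

**Lemma 4.4.** *There are continuous maps $H_N:\mathbb R^M\to\mathcal H$ such that, for every $u>0$ and every continuous $Q:\mathcal H\to(0,\infty)$,*

$$
\sup_{|y-y'|\le N^{-1/4}}\|H_N(y)-H_N(y')\|\to0, \tag{4.11}
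$$

$$
\mathbb E\int\|H(y)-H_N(\theta)\|\,\phi_{u/N}(y-\theta)\,\mu(dy)\to0, \tag{4.12}
$$

$$
N\,\mathbb ED\big(\theta,Q(H_N(\theta))/N\big)\to\frac12\int Q(H)\,p\,d\mu. \tag{4.13}
$$

Write $\hat H=H_N(\theta)$. A sequence of events $E_N$ is *rare* if its probability decays faster than every power of $N$. It is *negligible* if

$$
N\,\mathbb E[D(\theta,L/N);\,E_N]\to0\qquad\text{for every }L>0.
$$

The quantities $ND(c,L/N)$ and $h_{L/N}(c)$ are $O(\sqrt N)$ uniformly in $c$. Rare events therefore contribute $o(1)$ to their expectations, and in particular rare events are negligible.

A *local posterior* is a sequence of $\sigma$-algebras $\mathcal G$, indexed by $N$, given which $\theta$ is $\mathcal N(m,T)$ with $T\preceq(L_0/N)I$ for some constant $L_0$. For a local posterior, the events $\{|\theta-m|>N^{-1/4}\}$ are rare, and outside them $H_N(m)-\hat H\to0$ uniformly by (4.11). Also, (2.6) and (4.3) give

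$$
N\,\mathbb ED(m,L/N)\le2\omega\max\{L,L_0\}. \tag{4.14}
$$

The next lemma says that, near $\theta$, a small covariance matrix $S$ matters only through the number $\langle\hat H,S\rangle$. Define

$$
\mathcal E_L(c)=N\sup_{0\preceq S\preceq(L/N)I}\big|D(c,S)-D(c,\langle\hat H,S\rangle)\big|.
$$

**Lemma 4.5.** *For every local posterior and every $L>0$, we have $\mathbb E\,\mathcal E_L(m)\to0$.*

*Proof.* We may assume $L\ge L_0$. Fix $\varepsilon\in(0,1)$ and put $s=(L+1)/N$. Given $0\preceq S\preceq(L/N)I$, let

$$
S_t=(1-t)S+t\langle\hat H,S\rangle I+(\varepsilon^2/N)I,\qquad0\le t\le1.
$$

By Lemma 2.1(c), $D(m,S_0)$ and $D(m,S_1)$ are within $\varepsilon D(m,s)$ of $D(m,S)$ and $D(m,\langle\hat H,S\rangle)$, respectively. Since $\operatorname{tr}H(y)=1$,

$$
|\langle H(y),S_1-S_0\rangle|=|\langle\hat H-H(y),S\rangle|\le(L/N)\|\hat H-H(y)\|.
$$

Furthermore, $(\varepsilon^2/N)I\preceq S_t\preceq T+sI\preceq2sI$, so $\phi_{S_t}$ is at most a constant times $\phi_{T+sI}$. Integrating (4.2) over $t$ gives

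$$
\mathcal E_L(m)\le2\varepsilon ND(m,s)+C\int\|\hat H-H(y)\|\,\phi_{T+sI}(y-m)\,\mu(dy),
$$

where $C$ depends only on $\varepsilon$, $L$, and $M$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G$. Then $\phi_{T+sI}(y-m)=\mathbb E[\phi_s(y-\theta')\mid\mathcal G,\theta]$. The expectation of the last integral is thus at most

$$
\mathbb E\int\|H_N(\theta')-H(y)\|\,\phi_s(y-\theta')\,\mu(dy)+\mathbb E\big[\|H_N(\theta)-H_N(\theta')\|\,h_s(\theta')\big].
$$

The first term tends to zero by (4.12). In the second, the norm tends to zero uniformly outside a rare event, and $\mathbb Eh_s(\theta')\le\omega$. Now use (4.14) and let $\varepsilon\downarrow0$. $\square$

We can now compute the cost of a local posterior. We will not need the limiting distribution of $m$ given $\theta$, which adaptive sampling makes hard to describe. Instead, we compute the effect of adding variance and continue the answer analytically.

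**Lemma 4.6.** *Consider a local posterior and a continuous $Q:\mathcal H\to(0,\infty)$. Suppose that the events $\{|N\langle\hat H,T\rangle-Q(\hat H)|>\varepsilon\}$ are negligible for every $\varepsilon>0$. Then*

$$
N\,\mathbb E[V(\theta)-V(m)]\to\bar Q:=\frac12\int Q(H)\,p\,d\mu .
$$

*Proof.* Let $Q_N=Q(H_N(m))$ and $\Psi_N(t)=N\,\mathbb ED(m,tQ_N/N)$. By (4.14), $\Psi_N(t)$ is bounded in $N$ for each $t$. We first claim that, for fixed $t\ge0$,

$$
\Psi_N(1+t)=N\,\mathbb ED\big(m,T+(tQ_N/N)I\big)+o(1). \tag{4.15}
$$

By Lemma 4.5, we may replace the matrix on the right by the scalar $\langle\hat H,T\rangle+tQ_N/N$. It remains to compare this scalar with $(1+t)Q_N/N$. Both are at most $L/N$ for some constant $L\ge L_0$.

Fix $\varepsilon\in(0,1)$. The events $F_N=\{|N\langle H_N(m),T\rangle-Q_N|>\varepsilon^2/2\}$ belong to $\mathcal G$. They are negligible, because $H_N(m)-\hat H\to0$ uniformly outside a rare event. By (2.6), their contribution is at most

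$$
N\,\mathbb E[D(m,L/N);F_N]\le N\,\mathbb E[D(\theta,4L/N);F_N]\to0 .
$$

Outside $F_N$ and a rare event, the two scalars differ by at most $\varepsilon^2/N$ for large $N$. This part contributes $O(\varepsilon)$ by (2.4) and (4.14), which proves (4.15).

By (2.5), the right side of (4.15) equals $N\,\mathbb ED(m,T)+N\,\mathbb ED(\theta,tQ_N/N)+o(1)$. In the second term we may replace $Q_N$ by $Q(\hat H)$, using (2.4) and (4.3), and then apply (4.13). Thus

$$
\Psi_N(1)=N\,\mathbb ED(m,T)+o(1),\qquad\Psi_N(1+t)-\Psi_N(1)\to t\bar Q\quad(t\ge0). \tag{4.16}
$$

By (4.3) and the formula for the Gaussian density,

$$
\Psi_N(t)=\frac12\int_0^t\mathbb E\big[Q_N\,h_{sQ_N/N}(m)\big]\,ds=\int_0^ts^{-M/2}\Lambda_N(1/s)\,ds,
$$

where

$$
\Lambda_N(z)=\frac12\,\mathbb E\int Q_N\Big(\frac N{2\pi Q_N}\Big)^{M/2}\exp\Big(-z\,\frac{N|y-m|^2}{2Q_N}\Big)\mu(dy).
$$

This is the Laplace transform of a positive measure on $[0,\infty)$. For real $z>0$, monotonicity gives

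$$\Lambda_N(z)\int_{1/z}^{2/z}s^{-M/2}\,ds\le\Psi_N(2/z).$$

Hence the $\Lambda_N$ are holomorphic and locally uniformly bounded on $\operatorname{Re}z>0$. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly. By (4.16), any such limit equals $\bar Qz^{-M/2}$ for $0<z<1$, and so on the whole half-plane by the identity theorem.

It follows that $\Psi_N(1)-\Psi_N(\varepsilon)\to(1-\varepsilon)\bar Q$ for each $\varepsilon\in(0,1)$. Lemma 2.1(a) gives $0\le\Psi_N(\varepsilon)\le\sqrt\varepsilon\,\Psi_N(1)$. Letting $\varepsilon\downarrow0$, we find $\Psi_N(1)\to\bar Q$. Since $\mathbb ED(m,T)=\mathbb E[V(\theta)-V(m)]$, (4.16) completes the proof. $\square$

The posterior produced by a policy need not be local, because some coefficients may receive few measurements. For the analysis only, fix $\eta>0$ and introduce an auxiliary observation

$$Y=\theta+(\eta N)^{-1/2}Z',$$

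where $Z'$ is an independent standard normal vector. The policy never sees $Y$. Given $\mathcal F^n$ and $Y$, the posterior is $\mathcal N(m^n,T^n)$, where

$$
T^n=\big((\Sigma^n)^{-1}+\eta NI\big)^{-1}\preceq\frac{I}{\eta N},\qquad\Sigma^n-T^n\preceq\eta N\,\Sigma^n\Sigma^n. \tag{4.17}
$$

This posterior is local. Given $\mathcal F^n$, the shift $m^n-c^n$ is $\mathcal N(0,\Sigma^n-T^n)$.

**Lower bound.**

**Proposition 4.7.** *For any sequence of policies $\pi_N$, we have $\liminf_NNr_N^{\pi_N}\ge K^*$.*

*Proof.* Run $\pi_N$, reveal $Y$, and write $(m,T)=(m^N,T^N)$. For large $N$, (2.1) gives $T^{-1}\preceq\operatorname{diag}(N_j^N/\lambda_j+2\eta N)$. Since $\sum_jN_j^N=N$, the Cauchy–Schwarz inequality shows that, for every $G\in\mathcal H$,

$$
N\langle G,T\rangle\ge\sum_j\frac{N\lambda_jG_{jj}}{N_j^N+2\eta\lambda_jN}\ge\frac{\kappa(G)}{1+2\eta\sum_j\lambda_j}=:Q(G).
$$

Therefore $\beta=Q(H_N(m))/(N\langle H_N(m),T\rangle)$ lies in $(0,1]$. Reveal one more Gaussian observation of $\theta$, with precision matrix $(\beta^{-1}-1)T^{-1}$; if $\beta=1$, reveal nothing. The resulting posterior $\mathcal N(m',\beta T)$ is local, and

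$$N\langle H_N(m),\beta T\rangle=Q(H_N(m)).$$

Because $H_N(m)-\hat H\to0$ uniformly outside a rare event, Lemma 4.6 applies to this posterior. Extra information does not raise the cost, so

$$
Nr_N^{\pi_N}\ge N\,\mathbb E[V(\theta)-V(m')]\to\frac{K^*}{1+2\eta\sum_j\lambda_j}.
$$

Let $\eta\downarrow0$. $\square$

**Upper bound.** From here on, the policy is $\mathrm{KG}(1/2)$. Fix $\delta\in(0,1/(2M)]$. By (4.7), $r_n=O(1/(n+1))$. Together with (2.5), (4.3), and (4.6), this shows that

$$
N\,\mathbb ED(c^n,L/N)\le C(\delta,L),\qquad N\,\mathbb E[\bar\nu^n;\,n\text{ regular}]\le C(\delta) \tag{4.18}
$$

for every stopping time $n$ with $\delta N-1\le n<N$. These constants may depend on the problem data, but not on $N$ or $n$.

Given $a\in(0,1)$, we use the auxiliary observation with $\eta=a^2\delta/(4M^2B^2)$. By (4.17) and (4.9),

$$
D\big(c^n,\,4(\Sigma^n-T^n)/a^2\big)\le\bar\nu^n\qquad\text{if $n$ is regular.} \tag{4.19}
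$$

Thus the auxiliary observation is worth little at regular times. This allows us to carry Lemma 4.5 over to the posterior that the policy uses.

**Lemma 4.8.** *Let $n=n(N)$ be deterministic, with $\delta N-1\le n<N$.*

(a) *For every $L>0$, we have $\mathbb E[\mathcal E_L(c^n);\,n\text{ regular}]\to0$.*

(b) *Let $E_N\subseteq\{n\text{ regular}\}$ be events, not necessarily in $\mathcal F^n$. If $N\,\mathbb E[D(c^n,\ell/N);E_N]\to0$ for some $\ell>0$, then the $E_N$ are negligible.*

*Proof.* Write $\psi=\psi_{c^n}$ and drop time superscripts.

(a) Let $\xi=m-c$. Convexity and $\psi\ge0$ give

$$
\psi(y\pm\xi)-\psi(y)\le a\psi(y\pm\xi/a)\le\frac a2\big[\psi(2y)+\psi(\pm2\xi/a)\big].
$$

Also $\psi(y)-\psi(y+\xi)\le\psi(y-\xi)-\psi(y)$. Hence

$$
|\psi(y+\xi)-\psi(y)|\le\frac a2\big[\psi(2y)+\psi(2\xi/a)+\psi(-2\xi/a)\big].
$$

The quantity $D(m,S)$ is the mean over $Z$ of $\psi(\xi+S^{1/2}Z)-\psi(\xi)$. Using the last display at $y=S^{1/2}Z$ and at $y=0$, we obtain

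$$
\mathcal E_L(c)\le\mathcal E_L(m)+aN\big[D(c,4L/N)+2\psi(2\xi/a)+2\psi(-2\xi/a)\big].
$$

At a regular time, (4.19) bounds the $\mathcal F^n$-conditional mean of the bracket by $D(c,4L/N)+4\bar\nu$. By Lemma 4.5 and (4.18), the upper limit of the expectation in (a) is at most $a\,[C(\delta,4L)+4C(\delta)]$. Let $a\downarrow0$.

(b) By Lemma 2.1(e) and (4.18), the hypothesis holds for every $\ell>0$. Then (4.10), (4.6), and (4.18) give

$$
N\,\mathbb E[D(c,4\Sigma);E_N]\to0,\qquad N\,\mathbb E[D(c,16\Sigma);\,n\text{ regular}]=O(1).
$$

Write $\theta=c+\Sigma^{1/2}W$, where $W$ is standard normal and independent of $\mathcal F^n$. By convexity and $\psi\ge0$,

$$
D(\theta,L/N)\le\tfrac12\psi(2\Sigma^{1/2}W)+\tfrac12D(c,4L/N).
$$

The second term has expectation $o(1/N)$ on $E_N$. For the first, note that the $\mathcal N(v,I/2)$ density is at most $2^{M/2}e^{|v|^2}$ times the standard normal density. Jensen's inequality then gives

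$$\psi(2\Sigma^{1/2}v)\le2^{M/2}e^{|v|^2}D(c,4\Sigma)\qquad\text{for every }v.$$

So the contribution of $E_N\cap\{|W|\le z\}$ is $o(1/N)$ for fixed $z$. By Lemma 2.1(d), the contribution of $E_N\cap\{|W|>z\}$ is at most $2^Me^{-3z^2/8}\,\mathbb E[D(c,16\Sigma);\,n\text{ regular}]$. Let $N\to\infty$ and then $z\to\infty$. $\square$

**Proposition 4.9.** *For every $\varepsilon>0$, the following events are negligible:*

$$
\Big\{\max_j\max_{n\le N}|N_j^n-n\alpha_j(\hat H)|>\varepsilon N\Big\}.
$$

*Proof.* Fix $\delta$ and let $L=B(B/\delta+1)/\delta$, so that $L\ge B/\delta$. Assume that $\delta N\ge\max\{1,L\}$. Below, $C$ denotes constants that depend only on $M$, $\Sigma^0$, and $\lambda$. Define the seminorm $|v|_*=(v^\top\hat Hv)^{1/2}\le|v|$. At time $n$, let $J=j^n$ and clip the steps by setting

$$
v_j=\Delta_j\min\Big\{1,\frac{L}{N|\Delta_j|}\Big\},\qquad u_j=N|v_j|_*\le L.
$$

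At a regular time, Lemma 4.1 gives $v_J=\Delta_J$ and $u_J\le B/\delta$. Call a time *faulty* if it is regular and $u_j>u_J+\delta$ for some $j$.

*Step 1: there are few faulty times.* At a faulty time, with $j$ as above,

$$
D\big(c,(n+1)v_jv_j^\top\big)\le\nu_j\le D\big(c,(n+1)v_Jv_J^\top\big)+\frac{\zeta}{\delta^2N^2}.
$$

Both matrices are at most $(L^2/N)I$. With $s_i=(n+1)u_i^2/N^2$, it follows that

$$
N[D(c,s_j)-D(c,s_J)]\le2\mathcal E_{L^2}(c)+\frac{\zeta}{\delta^2N}.
$$

Now $u_J/u_j\le1-\delta/L$ and $s_j\ge\delta^3/N$. By Lemma 2.1(a), the left side is at least $(\delta/L)\,ND(c,\delta^3/N)$.

The two parts of Lemma 4.8 show that $\{n\text{ faulty}\}$ is negligible along every deterministic sequence $n=n(N)$. Equivalently,

$$\max_{n<N}N\,\mathbb E[D(\theta,L'/N);\,n\text{ faulty}]\to0\qquad\text{for every }L'>0.$$

Sum over $n$ and apply Markov's inequality. The event that there are more than $\delta N$ faulty times is negligible.

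*Step 2: at other regular times, the chosen coefficient is not oversampled.* Let $n$ be regular and not faulty, so that $u_j\le B/\delta+1$ for all $j$. If $\Delta_j$ is clipped, then $|\Delta_j|_*=u_j|\Delta_j|/L\le\delta$. Otherwise $|\Delta_j|_*\le L/N\le\delta$. Hence $|\Sigma e_j|_*\le B\delta$ for all $j$, and so $|\Sigma(\Sigma^0)^{-1}e_j|_*\le C\delta$. Put

$$
q_j=\sqrt{\lambda_j\hat H_{jj}},\qquad\tilde q_j=N_j|\Sigma e_j|_*/\sqrt{\lambda_j}.
$$

Equation (4.4) and the inequality $N_j\Sigma_{jj}\le\lambda_j$ give

$$
|\tilde q_j-q_j|\le C\delta,\qquad N_j|\Delta_j|_*\le\tilde q_j\le(N_j+1)|\Delta_j|_*.
$$

If $\Delta_j$ is not clipped, then $N\tilde q_j\le u_j(N_j+1)$. If it is clipped, then Lemma 4.1 gives $u_j=L|\Delta_j|_*/|\Delta_j|\ge L\tilde q_j/B\ge\tilde q_j/\delta$. In both cases,

$$
N\tilde q_j\le(u_J+\delta)(N_j+\delta N).
$$

Sum over $j$, multiply by $N_J/N^2$, and use $u_JN_J/N\le\tilde q_J$. This yields

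$$
\frac{N_J}{N}\sum_j\tilde q_j\le(\tilde q_J+\delta)\Big(\frac nN+M\delta\Big).
$$

Since $\sum_jq_j\ge\min_j\sqrt{\lambda_j}$ and $\alpha_J(\hat H)=q_J/\sum_jq_j$, we conclude that

$$
N_J^n\le n\alpha_J(\hat H)+C\delta N. \tag{4.20}
$$

*Step 3: counting.* Suppose that there are at most $\delta N$ faulty times. Given $j$ and $n\le N$, apply (4.20) at the last regular, nonfaulty time before $n$ at which $j$ was measured, if there is one. At most $(M+1)\delta N$ measurements in total occur at irregular or faulty times. Thus $N_j^n\le n\alpha_j(\hat H)+C\delta N$ for every $j$.

The differences $N_j^n-n\alpha_j(\hat H)$ sum to zero over $j$, so their absolute values are also at most $C\delta N$. Choose $\delta$ with $C\delta\le\varepsilon$ and use Step 1. $\square$

*Proof of* (4.8). Fix $\delta$ and $a$, with $\eta$ as in (4.19). By (4.5),

$$
r_N\le\mathbb E[V(\theta)-V(m^\tau)]+\mathbb ED(c^\tau,\Sigma^\tau-T^\tau).
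$$

By Lemma 2.1(a), (4.19), and (4.18), the second term is at most $aC(\delta)/N$. Since $\tau\ge n_\delta$, the first term is at most $\mathbb E[V(\theta)-V(m^{n_\delta})]$. Moreover,

$$
NT^{n_\delta}=\Big(\frac{(\Sigma^0)^{-1}}N+\operatorname{diag}\Big(\frac{N_j^{n_\delta}}{N\lambda_j}\Big)+\eta I\Big)^{-1},
$$

and inversion is Lipschitz on the matrices that dominate $\eta I$. Proposition 4.9 therefore verifies the hypothesis of Lemma 4.6 for $(m^{n_\delta},T^{n_\delta})$, with

$$
Q(G)=\sum_j\frac{G_{jj}}{(1-M\delta)\alpha_j(G)/\lambda_j+\eta}\le\frac{\kappa(G)}{1-M\delta}.
$$

Consequently,

$$
\limsup_NNr_N\le\frac{K^*}{1-M\delta}+aC(\delta).
$$

Let $a\downarrow0$ and then $\delta\downarrow0$ to get $\limsup_NNr_N\le K^*$. Proposition 4.7, applied to policies within $N^{-2}$ of optimal, gives $\liminf_NN\inf_\pi r_N^\pi\ge K^*$. Together these prove (4.8). $\square$

## 5. Examples

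We evaluate $K^*$ in three settings. The third also shows that Theorem 4.3 is sharp.

*Linear programs.* Let $\mathcal A$ be a polytope of any dimension, and let $g=0$. For an edge $[x,x']$, let $F_{xx'}$ be the $(M-1)$-dimensional cone of objective vectors for which both endpoints are optimal. The gradient of $V$ is piecewise constant and jumps by $x-x'$ across $F_{xx'}$. On this cone, $\mu$ is $|x-x'|$ times surface measure and $H=(x-x')(x-x')^\top/|x-x'|^2$. Hence

$$
K^*=\frac12\sum_{\text{edges }[x,x']}\frac{\big(\sum_j\sqrt{\lambda_j}\,|x_j-x_j'|\big)^2}{|x-x'|}\int_{F_{xx'}}p,
$$

where the integrals are taken with respect to surface measure.

*Smooth problems.* If the Hessian measure of $V$ is absolutely continuous, then

$$
K^*=\frac12\,\mathbb E\Big(\sum_j\sqrt{\lambda_j\,\partial_{jj}V(\theta)}\Big)^2.
$$

*A cylinder.* Let $M=3$, $c^0=0$, $\Sigma^0=I$, $\lambda_j=1$, and $g=0$. Let $\mathcal A=[-1,1]\times\mathcal D$, where $\mathcal D$ is the closed unit disk. Then $V(c)=|c_1|+|(c_2,c_3)|$. The kink and the smooth part of the Hessian are mutually singular, so their contributions add:

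$$
K^*=\phi(0)+\frac12\,\mathbb E\frac{(|\theta_2|+|\theta_3|)^2}{(\theta_2^2+\theta_3^2)^{3/2}}=\frac{\pi+4}{2\sqrt{2\pi}}.
$$

Thus $\mathrm{KG}(1/2)$ has cost about $1.42/N$ for large $N$. The original KG policy is drawn to the curvature of the disk and abandons the first coefficient too early.

**Proposition 5.1.** *Keep the prior and noise of the cylinder example, and let $0\le\gamma<1/2$ and $\zeta=0$. There is an absolute constant $C_0>0$ such that the following holds for all sufficiently large $N$. If $\mathcal A=[-1,1]\times\mathcal P$, where $\mathcal P$ is compact and $(1-N^{-5})\mathcal D\subseteq\mathcal P\subseteq\mathcal D$, then $\mathrm{KG}(\gamma)$ has*

$$
r_N\ge\frac{C_0}{N^{2\gamma}\log N}.
$$

*Proof.* Generate $N$ observations of each coefficient in advance, to be revealed in order. Let $S_k$ be the sum of the first $k$ observations of $\theta_1$. At time $n<N$, we have $c_1=S_{N_1}/(N_1+1)$ and $\Delta_j=e_j/\sqrt{(N_j+1)(N_j+2)}$. With $u=\rho_n|\Delta_1|\le N^\gamma/(N_1+1)$,

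$$
\nu_1=2uf(-|c_1|/u)\le2u\phi(c_1/u)\le N\exp\big(-S_{N_1}^2/(2N^{2\gamma})\big). \tag{5.1}
$$

Let $\Omega_0$ be the event that all $2N$ observations of $\theta_2$ and $\theta_3$ are at most $N/2$ in absolute value. Then $\mathbb P(\Omega_0)\to1$, and on $\Omega_0$ the vector $y=(c_2,c_3)$ always satisfies $|y|\le N$.

Choose $j\in\{2,3\}$ with $c_j^2\le|y|^2/2$, and regard $e_j$ as a vector in the plane. Put $t=1/(N+1)$ and $l_\pm=|y\pm te_j|$. From $l_+^2-l_-^2=4tc_j$ and $l_++l_-\ge2|y|$, we get $(l_+-l_-)^2\le2t^2$. The parallelogram law then gives $(l_++l_-)^2\ge4|y|^2+2t^2$. Hence, on $\Omega_0$,

$$
l_++l_--2|y|\ge\frac{t^2}{2N+1}.
$$

Replacing the Euclidean norm by the support function of $\mathcal P$ lowers this second difference by at most $2(N+1)N^{-5}$. Since $\rho_n|\Delta_j|\ge t$, convexity shows that $\nu_j$ is at least $\Phi(-1)$ times the second difference for $\mathcal P$. So $\nu_j\ge N^{-4}$ on $\Omega_0$ for large $N$.

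By (5.1), on $\Omega_0$ the policy never measures the first coefficient once $|S_{N_1}|>b$, where $b^2=10N^{2\gamma}\log N$. Let $\tau_1$ be the first $k$ with $|S_k|>b$, or $N$ if there is none. On $\Omega_0$, the final decision is determined by the first $\tau_1$ observations of $\theta_1$ and the observations of $\theta_2,\theta_3$. Given these data, the best choice of $x_1$ is $\operatorname{sign}S_{\tau_1}$. The loss from $(x_2,x_3)$ is nonnegative, so by independence

$$
r_N\ge\mathbb P(\Omega_0)\,\mathbb E\big[|\theta_1|-\theta_1\operatorname{sign}S_{\tau_1}\big].
$$

Let $k=\lceil b^2\rceil$, which is less than $N$ for large $N$, and let $E=\{\tau_1\le k,\ S_{\tau_1}<-b\}$. Write $\mathbb P_s$ for probability given $\theta_1=s$. By symmetry,

$$\mathbb P_0(E)\ge\tfrac12\mathbb P_0(|S_k|>b)\ge\Phi(-1).$$

The Cauchy–Schwarz inequality, applied to the likelihood ratio of the first $k$ observations, gives $\mathbb P_0(E)^2\le e^{ks^2}\mathbb P_s(E)$. Thus $\mathbb P_s(E)\ge e^{-2}\Phi(-1)^2$ for $0<s\le1/b$, and

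$$
r_N\ge\mathbb P(\Omega_0)\,e^{-2}\Phi(-1)^2\int_0^{1/b}2s\,\phi(s)\,ds.
$$

The right side is at least an absolute constant times $b^{-2}$. $\square$

Taking $\mathcal P=\mathcal D$ and using Theorem 4.3, we see that the original KG policy has cost of exact order $1/\log N$ on the cylinder.

We may also take $\mathcal P$ to be an inscribed regular polygon with $N^3$ vertices. Translating $\mathcal A$ changes neither the KG factors nor the cost, so this prism can be placed in $[0,2]^3$, where it meets all the assumptions of [14]. For this prior and noise, the worst-case cost of KG over full-dimensional polytopes in $[0,2]^3$ therefore has exact order $1/\log N$. By (4.7), the worst-case cost of $\mathrm{KG}(1/2)$ over the same class is $O(1/N)$. The prism depends on $N$, so this lower bound does not address the rate of the original policy on one fixed polytope.

## 6. Conclusion

Under a nondegenerate Gaussian prior and known Gaussian noise, we have determined the leading term of the optimal expected opportunity cost for a linear objective over any compact feasible region. A single change to the KG formula attains it, with no forced exploration and no knowledge of the budget. The original policy is also consistent on every compact region, but its worst-case rate is only logarithmic.

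We do not claim that the dependence of (4.7) on $M$ and $\Sigma^0$ is the best possible, and we have not quantified the speed of convergence in (4.8). General singular priors and unknown noise variances are also outside the present analysis.

## Appendix. Proofs

### A.1. Proof of Lemma 2.1

Write $\psi=\psi_c$. Let $X,X',X_i$ be independent centered Gaussian vectors with covariances $S,S',S_i$.

(a) Jensen's inequality gives $\mathbb E\psi(X+X')\ge\mathbb E\psi(X)$, which is monotonicity. Convexity and $\psi(0)=0$ give $\psi(aX)\le a\psi(X)$. The last bound follows from $V(c+y)-V(c)\le\max_{x\in\mathcal A}y^\top x$.

(b) Take expectations in $\psi(\sum_iX_i)\le k^{-1}\sum_i\psi(kX_i)$.

(c) Take expectations in $\psi(X+aX')\le(1-a)\psi(X)+a\psi(X+X')$.

(d) In $\mathbb R^k$, the ratio of the $\mathcal N(0,I)$ density to the $\mathcal N(0,4I)$ density at $v$ is $2^ke^{-3|v|^2/8}$. Integrate the nonnegative function $\psi(Av)$ over $|v|>z$.

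(e) Choose $z$ with $2^Me^{-3z^2/8}\le\varepsilon$. By (d), the part of $\int\psi(y)\phi_{Ls}(y)\,dy$ over $|y|>z\sqrt{Ls}$ is at most $\varepsilon D(c,4Ls)$. On the remaining ball, $\phi_{Ls}/\phi_{\ell s}$ is bounded by a constant that does not depend on $s$. $\square$

### A.2. Proof of Lemma 4.4

Bounded Lipschitz functions are dense in $L^1(p\,d\mu)$. Composing with the Euclidean projection onto the compact convex set $\mathcal H$, we obtain Lipschitz maps $\tilde H_k:\mathbb R^M\to\mathcal H$ with $\int\|H-\tilde H_k\|\,p\,d\mu\le1/k$. With $\tilde H_k$ in place of $H_N$, the left side of (4.12) is

$$
\int\mathbb E\Big[\big\|H(y)-\tilde H_k\big(y+\sqrt{u/N}\,Z\big)\big\|\;p\big(y+\sqrt{u/N}\,Z\big)\Big]\,\mu(dy).
$$

For $N\ge u$, the integrand is bounded by a constant times $\phi_{\Sigma^0+I}(y-c^0)$. By dominated convergence, the expression tends to $\int\|H-\tilde H_k\|\,p\,d\mu$.

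We can therefore choose increasing integers $b_k$ such that, for $N\ge b_k$, the map $\tilde H_k$ makes the left sides of (4.11) and (4.12) at most $2/k$ for $u=1,\dots,k$. Set $H_N=\tilde H_k$ for $b_k\le N<b_{k+1}$, and $H_N=\tilde H_1$ for $N<b_1$. This proves (4.11), and (4.12) for integer $u$. Other values of $u$ follow from $\phi_{u/N}\le(\lceil u\rceil/u)^{M/2}\phi_{\lceil u\rceil/N}$.

By (4.3), the left side of (4.13) equals

$$
\frac12\int_0^{\max Q}\mathbb E\big[h_{u/N}(\theta);\ Q(H_N(\theta))>u\big]\,du. \tag{A.1}
$$

For any Lipschitz function $F$ on $\mathcal H$, (4.12) and dominated convergence give

$$
\mathbb E\big[F(H_N(\theta))\,h_{u/N}(\theta)\big]=\int F(H)\,(p*\phi_{u/N})\,d\mu+o(1)\to\int F(H)\,p\,d\mu.
$$

This is weak convergence of finite measures on $\mathcal H$, with a limit that does not depend on $u$. Hence the integrand in (A.1) converges to $\int\mathbf 1\{Q(H)>u\}\,p\,d\mu$ for all but countably many $u$. It is bounded by $\omega$, so dominated convergence yields (4.13). $\square$
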